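# A MULTIGRID ALGORITHM FOR DISCRETE-TIME STOCHASTIC CONTROL THAT IS OPTIMAL FOR EVERY NUMBER OF PROCESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation, within accuracy $\epsilon$, of the optimal cost function of a discounted stochastic control problem with $n$ state variables, $m$ control variables, discount factor $\alpha$, and Lipschitz continuous data. Let $B$ bound the span of that function, and let $N=B/((1-\alpha)\epsilon)$. We give a deterministic multigrid algorithm that runs on $p$ processors in time $O(N^{2n+m}/p+\log N)$, and we prove a matching lower bound for every $p$. The algorithm is not told $B$ and needs no mixing condition. For $p=1$, the result improves the general bound of Chow and Tsitsiklis by a factor of $1/(1-\alpha)$, and extends their bound for accessible problems to all problems of bounded span. For large $p$, it reduces the dependence of the running time on $1/(1-\alpha)$ from linear to logarithmic, while the total work remains optimal.

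## 1. INTRODUCTION AND SUMMARY

The subject of this paper is the complexity of discounted Markov Decision Problems (MDPs) with state space $S\subset[0,1]^n$ and control space $C=[0,1]^m$. The task is to approximate, uniformly within $\epsilon$, the fixed point $J^*$ of

$$TJ(x)=\inf_{u\in U(x)}\Big\{g(x,u)+\alpha\int_S J(y)P(y|x,u)\,dy\Big\}.\tag{1.1}$$

The cost $g$ and the transition density $P$ are Lipschitz continuous. Throughout, $\delta=1-\alpha$.

Chow and Tsitsiklis [8, Theorem 7.1] showed that multigrid successive approximation takes

$$O\big(\delta^{-1}(\delta^2\epsilon)^{-(2n+m)}\big)\tag{1.2}$$

operations in general, and $O((\delta\epsilon)^{-(2n+m)})$ operations under an accessibility (mixing) condition. Their lower bounds [7] match the second estimate and fall short of the first by the factor $1/\delta$. That factor counts consecutive iterations on each grid, so it persists however many processors are used. Since finite MDPs are P-complete [11], one might expect a long chain of iterations to be unavoidable.

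We show that it can be avoided. Consider problems with $\sup J^*-\inf J^*\le B$, where $1\le B\le1/\delta$. Our main result (Theorems 7.1 and 7.2) is that their deterministic complexity on $p$ processors is

$$\Theta\Big(\frac{N^{2n+m}}{p}+\log N\Big),\qquad N=\frac{B}{\delta\epsilon}.\tag{1.3}$$

A single algorithm attains this bound for all $B$. This strengthens the theorem of [8] in three ways.

1. Every problem can be solved in parallel time $O(\log(1/\delta\epsilon))$ with optimal total work. With unlimited processors, the analysis in [8] gives $O(\delta^{-1}\log^2(1/\delta\epsilon))$ in general and $O(\log^2(1/\delta\epsilon))$ under accessibility.
2. Accessibility is not needed for the bound $O((\delta\epsilon)^{-(2n+m)})$. A bounded span suffices, and the dependence on the span is sharp over its whole range.
3. In the worst case, where $B$ is of order $1/\delta$, the factor $\delta^{-1}$ in Eq. (1.2) disappears.

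Two ideas underlie the algorithm. First, a Lipschitz kernel is the sum of a nonnegative kernel of bounded rank and a uniformly small nonnegative kernel. Slow convergence is therefore confined to a bounded number of unknowns, which a parallel search finds in a bounded number of rounds. Second, once these unknowns are fixed, the remaining equation can be solved by iterating on all grid-levels at once, with finer levels using older iterates. Integrals on the coarser levels are replaced by averages along an expander graph. A new iterate is then produced in constant time, although one exact iteration takes logarithmic time.

**Outline of the paper**

Section 2 gives the assumptions and the model of computation. Section 3 describes the discretization, and Section 4 splits the discretized kernel. Section 5 analyzes the multigrid iteration, and Section 6 the search. Section 7 contains the main theorem, a comparison with earlier work, and the lower bounds. Section 8 treats policies. Section 9 treats average cost problems and notes some limitations.

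## 2. MARKOV DECISION PROBLEMS

### 2.1. Notation and Assumptions

We use the setting of [8]. The set $S$ is Borel, $n\ge1$, each $U(x)\subset C$ is nonempty, and the graph of $U$ is closed in $S\times C$. An unmarked norm is the sup-norm. The span of a function is $\|J\|_Q=\sup J-\inf J$. For some $K\ge1$, the following hold at all points of $S$ and $C$.

**A.1:** $|g(x,u)-g(x',u')|\le K(\|x-x'\|+\|u-u'\|)$.

**A.2:** $|P(y|x,u)-P(y'|x',u')|\le K(\|y-y'\|+\|x-x'\|+\|u-u'\|)$.

**A.3:** Each $u'\in U(x')$ is within $K\|x-x'\|$ of some $u\in U(x)$.

**A.4:** $0\le P\le K$ and $\int_SP(y|x,u)\,dy=1$.

All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $K$, $n$ and $m$. Subtracting one value of $g$ from $g$ shifts $J^*$ by a known constant, so we assume that $|g|\le2K$.

For a measurable $\mu:S\to C$, the operator $T_\mu$ is obtained by setting $u=\mu(x)$ in Eq. (1.1). Its fixed point $J_\mu$ is the cost of the policy $\mu$.

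### 2.2. Properties of the Dynamic Programming Operator

The operator $T$ is an $\alpha$-contraction, and $T(J+c)=TJ+\alpha c$ for constants $c$. We use three facts from [8].

(a) For bounded measurable $J$, the function $TJ$ is Lipschitz with constant $K(1+K)(1+\|J\|_Q)$. (Apply the estimate in the proof of Lemma 2.1 there to $J-\inf J$.)

(b) $\|J^*\|_Q\le2K/\delta$ (Eq. (3.24) there).

(c) The *$k$-stage accessibility condition with rate $\rho$* requires the density of the state at time $k$ to dominate one fixed nonnegative function of integral $\rho$, for all policies and initial states. It implies $\|J^*\|_Q\le2kK/\rho$ (proof of Theorem 4.1 there).

### 2.3. Model of Computation

There are $p$ synchronous processors. Each has its own memory and knows its index and the values of $p,n,m,K,\alpha,\epsilon$. In one step, a processor can do one of the following:

- perform an arithmetic operation or comparison on real numbers in its memory;
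- copy one memory cell of any processor into its own memory (concurrent reading is allowed);
- query the oracle.

Arithmetic on indices, including integer division, has unit cost. Our indices have $O(\log N)$ bits.

The oracle is that of [8]. Given a grid cube, it reports whether the cube meets $S$ and, if so, returns a point and the volume of the intersection. Given $(x,u,y)$, it returns $g(x,u)$ and $P(y|x,u)$. Given $(h,x)$, it returns the set $U_h(x)$ of Section 3, which we take to be written as a 0–1 array. For $p=1$ this is the model of [8], with the handling of indices made explicit.

The output consists of a grid-size $h$, held by the first processor, and the values of a piecewise constant function, held in locations determined by $h$.

### 2.4. Problem Statement

Let $\epsilon\in(0,1]$. A function $J$ is *$\epsilon$-optimal* if $\|J-J^*\|\le\epsilon$. Let $C_p(\alpha,\epsilon,B)$ be the least worst-case time in which a deterministic algorithm finds such a function for all problems with $\|J^*\|_Q\le B$. In this definition the algorithm may know $B$. For an individual problem, we write

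$$B^*=\max\{1,\|J^*\|_Q\},\qquad N^*=\frac{B^*}{\delta\epsilon}.$$

## 3. DISCRETIZATION PROCEDURES

We start from the discretization of [8] and average its kernel over much larger cells. This shrinks the kernel table without changing the order of the error.

### 3.1. The Discretized Operator

Partition $[0,1]$ into $[0,2^{-j}]$ and the intervals $(i2^{-j},(i+1)2^{-j}]$. Products of these intervals are *level-$j$ cubes*. Their nonempty intersections with $S$ are *level-$j$ cells*, and each cell has a representative supplied by the oracle.

Let $h=2^{-L}$, with $L$ even and $\sqrt h\le1/(2K)$. Write $\hat x$ for the representative of the level-$L$ cell of $x$. Let $C_h=C\cap h\mathbb Z^m$, and let $U_h(x)$ consist of the points of $C_h$ within $h/2$ of some element of $U(\hat x)$. Define

$$P_h(y|x,u)=\frac{P(\hat y|\hat x,u)}{\int_SP(\hat v|\hat x,u)\,dv},\qquad T_hJ(x)=\min_{u\in U_h(x)}\Big\{g(\hat x,u)+\alpha\int_SJ(y)P_h(y|x,u)\,dy\Big\}.$$

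The denominator is within $Kh$ of 1, so

$$|P_h(y|x,u)-P(\hat y|\hat x,u)|\le2K^2h.\tag{3.1}$$

Theorem 3.1 of [8] provides a constant $K_1$ such that, for all bounded measurable $J$,

$$\|TJ-T_hJ\|\le K_1(1+\|J\|_Q)h.\tag{3.2}$$

Let $E$ replace a function by its average on each level-$L/2$ cell of positive volume, leaving it unchanged on the other cells. These cells have diameter at most $\sqrt h$. We work with the operator $\bar T=T_hE$. It has the same form as $T_h$, with $P_h$ replaced by the probability density

$$q(\cdot|x,u)=E\,P_h(\cdot|x,u).$$

Thus $\bar T$ is an $\alpha$-contraction. Let $\bar J$ be its fixed point. The table of $q$ has $O(h^{-(3n/2+m)})$ entries.

### 3.2. Discretization Error Bounds

**Theorem 3.1:** There is a constant $K_2$ such that $\|\bar J-J^*\|\le K_2B^*h/\delta$.

**Proof:** Let $J$ have Lipschitz constant $\lambda$, and write $f=P(\cdot|x,u)$. The function $J-EJ$ has zero integral on every level-$L/2$ cell. Hence

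$$\Big|\int_S(J-EJ)f\Big|=\Big|\int_S(J-EJ)(f-Ef)\Big|\le\lambda\sqrt h\cdot K\sqrt h=\lambda Kh.\tag{3.3}$$

By fact (a), this applies to $J^*$ with $\lambda=O(B^*)$. Also $\|EJ^*\|_Q\le B^*$. Equations (3.2) and (3.3) now give

$$\|\bar TJ^*-J^*\|\le\|T_hEJ^*-TEJ^*\|+\|TEJ^*-TJ^*\|=O(B^*h).$$

Finally, $\|\bar J-J^*\|\le\|\bar TJ^*-J^*\|/\delta$, because $\bar T$ is an $\alpha$-contraction. **Q.E.D.**

### 3.3. Kernels on Coarser Grids

For $j\le L/2$, let $y_j$ be the representative of the level-$j$ cell of $y$, and let $u_j$ be the center of the level-$j$ cube of $u$. Define

$$q_j(y|x,u)=P(y_j|\hat x,u_j).$$

By Eq. (3.1) and A.2, $|q(y|x,u)-P(y|\hat x,u)|\le2K^2h+K\sqrt h\le2K\sqrt h$. A second use of A.2 yields

$$|q_j-q|\le4K2^{-j}.\tag{3.4}$$

## 4. A SUBSTITUTE FOR THE ACCESSIBILITY CONDITION

Accessibility asks all transition laws to share one component. Without it, a bounded number of components still carry most of the mass of every transition law.

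Let $b$ be the least integer with $2^b\ge72K$, and assume that $b\le L/2$. Define

$$a=\max\{0,\;q_b-4K2^{-b}\},\qquad R=q-a.$$

Equation (3.4) shows that

$$0\le a\le K,\qquad 0\le R\le8K2^{-b},\qquad\int_S(a+R)(y|x,u)\,dy=1.\tag{4.1}$$

The kernel $a$ depends on $y$ and $u$ only through their level-$b$ cubes.

Let $d=2^{bn}$, which is a constant. We identify $z\in\mathbb R^d$ with a function that is constant on level-$b$ cubes, and set

$$g_z(x,u)=g(\hat x,u)+\alpha\int_Sz(y)a(y|x,u)\,dy,$$

$$T^zV(x)=\min_{u\in U_h(x)}\Big\{g_z(x,u)+\alpha\int_SV(y)R(y|x,u)\,dy\Big\}.$$

By Eq. (4.1),

$$\|T^zV-T^{z'}V'\|\le\alpha\max\{\|z-z'\|,\|V-V'\|\}.\tag{4.2}$$

So $T^z$ has a unique fixed point $V^z$, which is constant on level-$L$ cells. Let $F(z)\in\mathbb R^d$ list the averages of $V^z$ over the level-$b$ cells, with entry zero for a cube whose intersection with $S$ has zero volume. Put $\Lambda=2K/\delta$.

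**Theorem 4.1:** For $z,z'\in[-\Lambda,\Lambda]^d$, we have $\|V^z\|\le\Lambda$ and $\|V^z-V^{z'}\|\le\alpha\|z-z'\|$. The map $F$ is an $\alpha$-contraction of $[-\Lambda,\Lambda]^d$ into itself, and its fixed point $z^*$ satisfies $V^{z^*}=\bar J$.

**Proof:** Since $2K+\alpha\Lambda=\Lambda$, the operator $T^z$ preserves the ball of radius $\Lambda$. This proves the first bound. Equation (4.2), with $V=V^z$ and $V'=V^{z'}$, proves the second. Averaging does not increase the sup-norm, so $F$ is a contraction of the box.

The functions $z^*$ and $V^{z^*}$ have the same integral over each level-$b$ cell, and therefore the same integral against $a(\cdot|x,u)$. Hence $\bar TV^{z^*}=T^{z^*}V^{z^*}=V^{z^*}$. **Q.E.D.**

## 5. PIPELINED MULTIGRID SUCCESSIVE APPROXIMATION

Iterating $T^z$ determines $V^z$ accurately in $O(L)$ iterations, each taking parallel time $O(L)$. In this section we reduce the total time to $O(L)$.

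Define $\ell$ by

$$b+\ell=\Big\lfloor\frac{L}{2m+36(n+1)}\Big\rfloor.\tag{5.1}$$

From now on we assume that $h\le h_0\delta$. The constant $h_0\le1/(4K^2)$ is chosen so small that $\ell\ge b$ and $L\ge4d$. In particular,

$$L=O(\ell),\qquad2\Lambda\le1/h,\qquad4/\delta\le1/h.\tag{5.2}$$

### 5.1. Sampled Operators

There are $M=2^{nL}$ level-$L$ cubes in $[0,1]^n$. We regard a function $V$ that is constant on level-$L$ cells as a vector indexed by these cubes, with entry zero at cubes that miss $S$. Let $w(y)=M\cdot\mathrm{vol}(y\cap S)\in[0,1]$, so that $\int_SV=M^{-1}\sum_yw(y)V(y)$. We use the norms

$$\|V\|_2=\Big(\frac1M\sum_xV(x)^2\Big)^{1/2},\qquad\|\Phi\|_{2,\infty}=\Big\|\max_{u\in C_h}|\Phi(\cdot,u)|\Big\|_2.$$

We need the Margulis–Gabber–Galil expander [9, Construction 8.1 and Theorem 8.2]. On $\mathbb Z_s^2$, join $(v_1,v_2)$ to

$$(v_1+2v_2,v_2),\quad(v_1+2v_2+1,v_2),\quad(v_1,v_2+2v_1),\quad(v_1,v_2+2v_1+1),$$

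and to its images under the four inverse maps. The random walk matrix $G$ of this 8-regular graph is symmetric, and has norm at most $5\sqrt2/8$ on vectors of mean zero.

We take $s=\sqrt M$ and identify the vertices with the cubes. Let $W=G^{6(n+1)}$, and let $W^\infty$ be the matrix with all entries $1/M$. Since $(5\sqrt2/8)^6<1/2$,

$$\|(W^j-W^\infty)V\|_2\le2^{-(n+1)j}\|V\|_2.\tag{5.3}$$

Each row of $W^j$ is an average over $2^{18(n+1)j}$ walks.

Define $A_0=0$ and $A_\ell V(x,u)=\int_SV(y)R(y|x,u)\,dy$. For $0<i<\ell$, define

$$A_iV(x,u)=\sum_yW^{b+i}(x,y)\,w(y)\,(q_{b+i}-a)(y|x,u)\,V(y).$$

Each state thus uses its own small sample. For a given $V$, some states may have poor samples, but the mean square error over states is always small.

**Lemma 5.1:** For $0\le i\le\ell$ and every $V$,
$$\|(A_i-A_\ell)V\|_{2,\infty}\le8K2^{-(b+i)}\|V\|_2.$$

**Proof:** The case $i=0$ follows from Eq. (4.1), and $i=\ell$ is trivial. Otherwise, let $j=b+i$ and write

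$$(A_i-A_\ell)V(x,u)=\sum_y(W^j-W^\infty)(x,y)\,w(y)(q_j-a)(y|x,u)V(y)+\int_S(q_j-q)(y|x,u)V(y)\,dy.$$

By Eq. (3.4), the integral is at most $4K2^{-j}\|V\|_2$ in absolute value.

As a function of $y$, the kernel $q_j-a$ is constant on each level-$j$ cell $\sigma$ and is bounded by $K$. Hence, for every $u$, the absolute value of the sum is at most

$$K\sum_\sigma\big|\big((W^j-W^\infty)(1_\sigma wV)\big)(x)\big|.$$

There are at most $2^{nj}$ cells $\sigma$. By Eq. (5.3), the last expression has $\|\cdot\|_2$-norm at most $K2^{-j}\|V\|_2$. **q.e.d.**

### 5.2. The Iteration and Its Error Bound

Let $H_i=A_i-A_{i-1}$. Fix $z\in[-\Lambda,\Lambda]^d$, set $V_t=0$ for $t\le0$, and for $t\ge1$ let

$$V_t(x)=\min_{u\in U_h(x)}\Big\{g_z(x,u)+\alpha\sum_{i=1}^{\ell}H_iV_{t-i}(x,u)\Big\}.\tag{5.4}$$

The correction from level $b+i$ is applied to an iterate that is $i$ steps old.

**Lemma 5.2:** $\|V_t-V^z\|_2\le\Lambda(2/3)^t$ for every integer $t$.

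**Proof:** For $t\le0$, use $\|V^z\|\le\Lambda$. By Lemma 5.1 and the choice of $b$,

$$\|H_iV\|_{2,\infty}\le24K2^{-(b+i)}\|V\|_2\le\tfrac13\,2^{-i}\|V\|_2.$$

Since $\sum_iH_i=A_\ell$, the constant sequence $V^z$ satisfies Eq. (5.4). Therefore

$$|V_t(x)-V^z(x)|\le\sum_{i=1}^\ell\max_u|H_i(V_{t-i}-V^z)(x,u)|.$$

Taking norms and using induction on $t$, we obtain

$$\|V_t-V^z\|_2\le\Lambda(2/3)^t\cdot\tfrac13\sum_{i\ge1}(3/4)^i=\Lambda(2/3)^t.$$

**q.e.d.**

### 5.3. The Complexity of Evaluating $V^z$

By a *circuit* we mean an acyclic network of gates, each having a bounded number of inputs and requiring a bounded number of steps. Its *size* is the number of gates, and its *depth* is the length of a longest path. Put $\eta=h^{d+1}$.

**Lemma 5.3:** Given $z\in[-\Lambda,\Lambda]^d$ and the table of $q$, a circuit of size $O(L^2h^{-(3n/2+m)})$ and depth $O(L)$ computes $V^z$ and $F(z)$ within $\eta$ in the sup-norm.

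**Proof:** We run Eq. (5.4) up to $\bar t=2(n+d+2)L$. Lemma 5.2 and Eq. (5.2) give

$$\|V_{\bar t}-V^z\|\le\sqrt M\,\Lambda\,h^{n+d+2}\le\eta.$$

The cell averages of $V_{\bar t}$ then give $F(z)$ within $\eta$. These averages, the function $g_z$, and the coefficients of the operators $A_i$ can all be computed within the stated size and depth. It remains to implement the iteration.

*The sums.* For $i<\ell$, the value $H_iV(x,u)$ depends on $u$ only through its level-$(b+i)$ cube $\tau$. We compute it once for each $(x,\tau)$, using binary trees over the walks. The depth is $O(b+i)=O(i)$. By Eq. (5.1), the size is

$$O\big(M\,2^{(m+18(n+1))(b+i)}\big)=O(h^{-n-1/2})=O(h^{-(3n/2+m)}).$$

To compute $A_\ell V$, we first integrate $V$ over the level-$L/2$ cells. The kernel $R(\cdot|x,u)$ is constant on each such cell of positive volume. Thus $H_\ell V$ needs size $O(h^{-(3n/2+m)})$ and depth $O(L)=O(\ell)$.

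*The minimum.* We minimize from fine to coarse, so that the most recent iterate is needed last. Let $\min\emptyset=+\infty$. For control cubes $\tau$ of level $b+\ell-1$, compute

$$Y_{\ell-1}(x,\tau)=\alpha H_{\ell-1}V_{t-\ell+1}(x,\tau)+\min_{u\in\tau\cap U_h(x)}\{g_z(x,u)+\alpha H_\ell V_{t-\ell}(x,u)\}.$$

For $i=\ell-2,\dots,1$ and control cubes $\tau$ of level $b+i$, compute

$$Y_i(x,\tau)=\alpha H_iV_{t-i}(x,\tau)+\min_{\tau'\subset\tau}Y_{i+1}(x,\tau'),$$

where $\tau'$ ranges over the $2^m$ subcubes of the next level. Each term taken outside a minimum is constant on $\tau$. Hence $V_t(x)=\min_\tau Y_1(x,\tau)$, and this last minimum has a bounded number of terms.

*Size and depth.* Each pair $(t,i)$ needs $O(h^{-(3n/2+m)})$ gates, which gives the size bound. There is a constant $c'$ such that every path from $V_{t-i}$ to $V_t$ that meets no other iterate has length at most $c'i$. Indeed, it spends $O(i)$ gates in $H_i$ and $O(i)$ gates in the minimization; for $i=\ell$ we use $L=O(\ell)$. Along any path through the circuit, the delays $i$ add up to at most $\bar t+\ell$. The depth is therefore $O(L)$. **q.e.d.**

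## 6. THE DISCRETIZED PROBLEM AND ITS COMPLEXITY

### 6.1. Finding the Fixed Point of $F$

We locate $z^*$ by a nested search that tests many points at a time. Let

$$\nu=2^{\lfloor L/(4d)\rfloor},\qquad r=8d(d+2).$$

Then $\nu^d\le h^{-1/4}$. Since $L\ge4d$, we also have $\nu^r\ge h^{-(d+2)}$, and so $2\Lambda\nu^{-r}\le\eta$.

**Lemma 6.1:** A point $\hat z\in[-\Lambda,\Lambda]^d$ with $\|\hat z-z^*\|\le h$ can be found with $O(h^{-1/4})$ evaluations of $F$, each accurate within $\eta$, arranged in $O(1)$ parallel rounds. The other operations form a circuit of size $O(h^{-1/4})$ and depth $O(L)$.

**Proof:** For $0\le s\le d$ and $v\in[-\Lambda,\Lambda]^s$, let $Z_s(v)$ be the point $z$ of the box whose first $s$ coordinates are $v$ and which satisfies $z_i=F_i(z)$ for $i>s$. It exists and is unique by contraction. We have $Z_d(v)=v$ and $Z_0=z^*$. Moreover,

$$\|Z_s(v)-Z_s(v')\|\le\max\{\|v-v'\|,\ \alpha\|Z_s(v)-Z_s(v')\|\},$$

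so $Z_s$ is nonexpansive.

Suppose that we can approximate $Z_{s+1}$, by points of the box, within $e\ge\eta$. We show how to approximate $Z_s(v)$ within $4e/\delta$.

The map $\phi(\xi)=F_{s+1}(Z_{s+1}(v,\xi))$ is an $\alpha$-contraction of $[-\Lambda,\Lambda]$. Its fixed point $\xi^*$ satisfies $Z_s(v)=Z_{s+1}(v,\xi^*)$. One recursive call and one evaluation of $F$ give a value $\hat\phi(\xi)$ within $2e$ of $\phi(\xi)$. Call $\xi$ *low* if $\hat\phi(\xi)\ge\xi$, and *high* otherwise. The function $\phi(\xi)-\xi$ decreases at rate at least $\delta$, so

$$\xi\text{ low}\ \Rightarrow\ \xi^*\ge\xi-2e/\delta,\qquad\xi\text{ high}\ \Rightarrow\ \xi^*\le\xi+2e/\delta.$$

Declare $-\Lambda$ low and $\Lambda$ high; the implications remain true. Given an interval with a low left end and a high right end, divide it into $\nu$ equal parts and label the interior division points in parallel. Keep the part that ends at the first high point. Its left end is low, and selecting it takes size $O(\nu)$ and depth $O(\log\nu)$.

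After $r$ repetitions the interval has length at most $\eta$. Its left end $\xi$ satisfies $|\xi-\xi^*|\le e+2e/\delta$. One more call to $Z_{s+1}(v,\xi)$ gives $Z_s(v)$ within $2e+2e/\delta\le4e/\delta$.

Starting with $e=\eta$ at $s=d$, we obtain $z^*$ within $(4/\delta)^d\eta\le h$, by Eq. (5.2). The recursion uses at most $(r+1)^d$ rounds and at most $(r+1)^d\nu^d$ evaluations. **q.e.d.**

### 6.2. The Total Cost on a Given Grid

**Theorem 6.1:** Let $h\le h_0\delta$ be a power of $1/4$. In time $O(h^{-(2n+m)}/p+\log(1/h))$, one can compute a function $\hat J_h$ such that

$$\|\hat J_h-\bar J\|\le2h,\qquad\|\hat J_h-J^*\|\le K_3B^*h/\delta,$$

where $K_3=K_2+2$.

**Proof:** We form the table of $q$, find $\hat z$ by Lemma 6.1, and let $\hat J_h$ be the approximation of $V^{\hat z}$ from Lemma 5.3. Theorem 4.1 gives $\|\hat J_h-\bar J\|\le\eta+h\le2h$. Theorem 3.1 then gives the second bound.

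We first show that $O(h^{-(2n+m)}/L)$ processors can do this in time $O(L)$.

For the table, we sum $P(\hat y|\hat x,u)\,\mathrm{vol}(y\cap S)$ over the level-$L$ cubes $y$ in each level-$L/2$ cube. There are $O(h^{-(2n+m)})$ terms in all, and each sum has $h^{-n/2}\ge L$ terms. Each processor adds a block of at most $L$ terms. Binary trees complete the sums and the normalizations.

By Lemmas 5.3 and 6.1, the rest of the computation is a circuit of depth $O(L)$ and size

$$O\big(L^2h^{-(3n/2+m+1/4)}\big)=O\big(h^{-(2n+m)}/L\big),$$

where we used $n\ge1$. Assign one processor to each gate. The wiring does not depend on the problem data. A gate is named by a bounded number of integers: its type, the evaluation it belongs to, $t$, $i$, $x$, a control index, and a position in a tree. From these, its processor finds the addresses of its inputs in $O(L)$ steps, following where necessary a walk of length $O(L)$ in the expander. It then waits for the inputs and evaluates the gate. This takes time $O(L)$ in all.

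Finally, $p$ processors can simulate one step of $p'$ processors in $O(1+p'/p)$ steps. **Q.E.D.**

## 7. COMPLEXITY OF THE COMPLETE ALGORITHM

### 7.1. The Upper Bound

The appropriate grid-size depends on $B^*$, which is unknown. The error in Theorem 6.1 is proportional to $B^*$, so one preliminary run determines $B^*$ within a constant factor. Let $c=\min\{h_0,1/(4K_3)\}$. The algorithm has two steps.

1. Let $h_1$ be the largest power of $1/4$ not exceeding $c\delta$. Compute $\hat J_{h_1}$ and $\hat B=\max\{1,\|\hat J_{h_1}\|_Q\}$.
2. Let $h_2$ be the largest power of $1/4$ not exceeding $c\delta\epsilon/\hat B$. Output $\hat J_{h_2}$.

**Theorem 7.1:** For every problem satisfying A.1–A.4, every $\alpha\in(0,1)$, every $\epsilon\in(0,1]$, and every $p\ge1$, this algorithm returns an $\epsilon$-optimal cost function in time

$$O\Big(\frac{(N^*)^{2n+m}}{p}+\log(2N^*)\Big),\qquad N^*=\frac{\max\{1,\|J^*\|_Q\}}{(1-\alpha)\epsilon}.$$

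Here $N^*\le2K/(\delta^2\epsilon)$ always, and $N^*\le2kK/(\rho\delta\epsilon)$ under the $k$-stage accessibility condition with rate $\rho$.

**Proof:** Theorem 6.1 gives $\|\hat J_{h_1}-J^*\|\le B^*/4$. Hence $B^*/2\le\hat B\le3B^*/2$. A second application gives

$$\|\hat J_{h_2}-J^*\|\le K_3c\,\epsilon B^*/\hat B\le\epsilon/2.$$

The time bound follows from $1/h_1\le1/h_2\le6N^*/c$. Computing $h_1$, $\hat B$ and $h_2$ fits within the same bound. The estimates for $N^*$ are facts (b) and (c). **Q.E.D.**

### 7.2. A Comparison With Other Algorithms

The algorithm of [8] visits the grids one after another. It must be told $k$ and $\rho$ in order to benefit from accessibility. Ours uses the grids simultaneously and needs no such information.

General MDP solvers can also be applied to the discretization of [8]. Variance-reduced value iteration [15] and interior point methods [4] can then reduce the overhead $1/\delta$. They are randomized, lose logarithmic factors, and use a number of consecutive iterations that is polynomial in $1/\delta$ or in the number of states. Rust [13] uses randomization to reduce the number of queries when the control set is finite. His algorithms may err, so the lower bound below does not apply to them. The span governs the sample complexity of finite MDPs in the work of Zurek and Chen [17], and Belomestny [3] treats continuous problems without densities. Both use a simulator in place of our oracle. We know of no earlier method for the present problem whose parallel time is even polylogarithmic in $1/(\delta\epsilon)$ with polynomial work.

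Several of our tools are borrowed.

- Equation (3.3) is the superconvergence effect of iterated Galerkin methods [16].
- Section 4 combines Schmidt's classical decomposition of a kernel into a finite-rank part and a small part with the splitting of Athreya and Ney [1] and Nummelin [10].
- Nested bisection for sup-norm contractions is due to Shellman and Sikorski [14]; see [6] for better query bounds. Guessing a few values in order to accelerate value iteration appears in [5].
- Pairing expensive samples with old iterates is the principle of multilevel Picard methods, applied to Bellman equations in [2].
- Expander walks are a standard replacement for random samples [9].

What Section 5 adds is a deterministic iteration of this kind whose fixed point is exactly $V^z$, and in which the minimization over a fine control grid is pipelined along with the sums.

### 7.3. Lower Bounds and Optimality

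As in [7], we hide small changes of $P$ between the queried points. Here both problems must have span at most $B$, and the effect of the change must be proportional to $B$. Let $c_1=4^{-n}/4608$.

**Lemma 7.1:** Let $K\ge19$ and $B\ge1$. There are data $(g,P)$, with $S=[0,1]^n$ and $U(x)=C$, that have the following property. Let $\kappa\ge2B$ be a multiple of 6, and let at most $\kappa^{2n+m}/72$ points $(x,u,y)$ be given. Then there is a kernel $P'$, equal to $P$ at these points, such that:

(a) both problems satisfy A.1–A.4, and $P,P'\ge1/(4B)$;

(b) for every $\alpha$, their optimal cost functions $J^*$ and $J'^*$ have span at most $B$;

(c) if $\delta\le\min\{1/2,1/B\}$, then $J^*-J'^*\ge c_1B/(\kappa\delta)$ everywhere.

**Proof:** *The first problem.* Subscript 1 denotes the first coordinate. Let $\theta=1/(2B)$ and

$$\chi(x)=\min\{1,(3x_1-1)_+\},\qquad f_0(y)=18(\tfrac13-y_1)_+,\qquad f_1(y)=18(y_1-\tfrac23)_+.$$

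Both $f_0$ and $f_1$ are probability densities. Set

$$g=\chi/4,\qquad P(y|x,u)=\theta+(1-\theta)\big[(1-\chi(x))f_0(y)+\chi(x)f_1(y)\big].$$

This kernel is at most 6 and satisfies A.2 with constant 18. Since $\int\chi(y)P(y|x,u)\,dy=\theta/2+(1-\theta)\chi(x)$, we have

$$J^*=\beta\chi+\text{constant},\qquad\beta=\frac1{4(\delta+\alpha\theta)}.$$

If $\delta\le1/B$, then $\beta\ge B/6$.

*The second problem.* Divide the $(x,u,y)$ space into cubes $X\times Y\times Z$ of side $1/\kappa$. A cube is *free* if its interior contains none of the given points. Call $X$ *good* if, for some $Y=Y(X)$, all but at most $\kappa^n/6$ of the cubes $X\times Y\times Z$ are free. Any other $X$ accounts for more than $\kappa^{n+m}/6$ points. Hence at most $\kappa^n/12$ cubes $X$ are not good.

For each good $X$, choose $\kappa^n/6$ free cubes $X\times Y(X)\times Z$ in $\{y_1\le1/3\}$, and equally many in $\{y_1\ge2/3\}$. On each cube of the first kind, add to $P$ the sup-norm distance to the boundary of the cube. On each cube of the second kind, subtract it. Call the result $P'$.

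The change is 1-Lipschitz, vanishes at the given points, and has zero integral in $y$ for every $(x,u)$. Its magnitude is at most $1/(2\kappa)\le\theta/2$. This proves (a).

Both kernels are at least $\theta/2$. Separating this constant in Bellman's equation shows that either optimal cost function satisfies

$$\|J\|_Q\le\tfrac14+(1-\theta/2)\|J\|_Q.$$

Thus $\|J\|_Q\le1/(2\theta)=B$, which is (b).

*The difference in cost.* Let $\mu(x)$ be the center of $Y(X)$ on each good $X$, and a fixed control elsewhere. Let $\psi(x)\ge0$ be the mass that the change moves from $\{\chi=1\}$ to $\{\chi=0\}$ at $(x,\mu(x))$. Then $T'_\mu J^*=J^*-\alpha\beta\psi$, where primes refer to the second problem. Writing $P'_\mu$ for its transition operator under $\mu$, we get

$$J^*-J'^*\ge J^*-J'_\mu=\alpha\beta\sum_{t\ge0}\alpha^t(P'_\mu)^t\psi.\tag{7.1}$$

The *core* of a cube is the concentric cube of half its side. Let $\Gamma$ be the union of the cores of the good cubes $X$. For $x\in\Gamma$, the added function is at least $1/(4\kappa)$ on the core of each chosen $Z$ in $\{y_1\le1/3\}$. Hence $\psi\ge2^{-n}/(24\kappa)$ on $\Gamma$.

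Each of the slabs $\{y_1\le1/6\}$ and $\{y_1\ge5/6\}$ contains at least $\kappa^n/12$ good cubes. We have $f_0\ge3$ on the first slab and $f_1\ge3$ on the second. Also, $P'$ dominates half of a mixture of $f_0$ and $f_1$. So, from any state, the next state lies in $\Gamma$ with probability at least $2^{-n}/8$.

The terms $t\ge1$ in Eq. (7.1) therefore add up to at least

$$\frac{\alpha^2\beta}{\delta}\cdot\frac{4^{-n}}{192\kappa}\ge\frac{c_1B}{\kappa\delta}.$$

**q.e.d.**

**Theorem 7.2:** Let $K\ge19$, $\alpha\in[1/2,1)$, $\epsilon\in(0,1]$, $1\le B\le1/\delta$, and $N=B/(\delta\epsilon)$. For every $p\ge1$,

$$C_p(\alpha,\epsilon,B)=\Theta\Big(\frac{N^{2n+m}}p+\log(2N)\Big).$$

**Proof:** The upper bound is Theorem 7.1. If $\delta\epsilon>c_1/24$, then $N\le(\delta\epsilon)^{-2}$ is bounded and the lower bound is trivial. Otherwise, let $\kappa$ be the largest multiple of 6 below $c_1N/2$. Then $\kappa\ge c_1N/4\ge2B$, and the difference in Lemma 7.1(c) exceeds $2\epsilon$.

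Run a correct algorithm on the first problem of the lemma, and suppose that it stops after $t$ steps. Say that a set of queries *determines* a quantity if that quantity is unchanged on every problem that gives the same answers to these queries. By the lemma, no set of at most $\kappa^{2n+m}/72$ queries determines the output at $x=0$.

The set of all queries made determines the output. Hence $pt>\kappa^{2n+m}/72$.

Next, the state of any processor after $s$ steps is determined by at most $2^s$ queries. This follows by induction: a query adds one element to the set, and copying from another processor takes the union of two such sets. The output at $x=0$ is determined by the final states of two processors, the one holding $h$ and the one holding the value. Hence $2^{t+1}>\kappa^{2n+m}/72$.

These two inequalities, together with $t\ge1$, prove the lower bound. **Q.E.D.**

Taking $B=1/\delta$ shows that the complexity of the whole class A.1–A.4 is

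$$\Theta\big((\delta^2\epsilon)^{-(2n+m)}/p+\log(2/(\delta\epsilon))\big).$$

By Lemma 7.1(a), the dependence on $\rho$ in Theorem 7.1 is also sharp, for $k=1$ and $\delta/4\le\rho\le1/4$.

## 8. COMPUTING $\epsilon$-OPTIMAL POLICIES

Let $h=h_2$ and $\hat J=\hat J_h$. Let $\mu(x)\in U_h(x)$ attain the minimum in $\bar T\hat J(x)$. As in [8, Section 8], this is a grid policy, whose controls lie within $O(h)$ of $U(x)$. Finding it requires one evaluation of $\bar T$.

**Lemma 8.1:** $\|J_\mu-J^*\|=O(\epsilon)$.

**Proof:** Write $\approx$ for equality within $O(B^*h)$ in the sup-norm. We have $\|\hat J\|_Q\le2B^*$ and, by Theorem 6.1, $\|\bar T\hat J-\hat J\|\le4h$.

Let $\Psi=TE\hat J$. Equation (3.2) gives $\Psi\approx\bar T\hat J\approx\hat J$. By fact (a), $\Psi$ has Lipschitz constant $O(B^*)$. Therefore

$$T_\mu\Psi\approx T_\mu E\Psi\approx T_\mu E\hat J\approx\bar T\hat J\approx\Psi.$$

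The first step is Eq. (3.3). The third uses the choice of $\mu$, A.1, and the fact that $P$ and $P_h$ are probability densities that differ by $O(h)$. It follows that $\|J_\mu-\Psi\|=O(B^*h/\delta)=O(\epsilon)$. Since $\Psi\approx\hat J$, we also have $\|\Psi-J^*\|=O(\epsilon)$. **q.e.d.**

After dividing $\epsilon$ by a constant, we obtain a policy with cost within $\epsilon$ of $J^*$, in the time stated in Theorem 7.1.

## 9. EXTENSIONS

### 9.1. Average Cost Problems

Section 9.5 of [8] asks for conditions weaker than accessibility under which the average cost problem has finite complexity. Consider the condition

$$\|J^*\|_Q\le B\quad\text{for all }\alpha\in(0,1),\tag{9.1}$$

with $B\ge1$ known. Conditions of this type are classical in existence theory [12].

Accessibility implies Eq. (9.1) for some $B$, by fact (c). The converse fails. With $U(x)=C$, the kernel $(1-u_1)f_0(y)+u_1f_1(y)$ does not depend on $x$, so $\|J^*\|_Q\le K$. It violates accessibility for every $k$, because $f_0$ and $f_1$ have disjoint supports.

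Let $\gamma(x)$ be the optimal average cost, that is, the infimum over policies of the upper limit of the expected cost per stage.

**Theorem 9.1:** Under Eq. (9.1), $\gamma$ can be computed within $\epsilon$ in time

$$O\big((B/\epsilon)^{2n+m}/p+\log(2B/\epsilon)\big).$$

For $K\ge19$ and $\epsilon\le c_1/24$, this is optimal within a constant factor.

**Proof:** For admissible $u$, Bellman's equation gives

$$g(x,u)\ge J^*(x)-\int_SJ^*(y)P(y|x,u)\,dy+\delta\int_SJ^*(y)P(y|x,u)\,dy.$$

Equality holds along a discount-optimal stationary policy, which exists [8, Section 2.6]. Summing expectations along trajectories yields

$$\delta\inf J^*\le\gamma(x)\le\delta\sup J^*.\tag{9.2}$$

Take $\delta=\epsilon/(2B)$ and run only step 1 of the algorithm. Then $\|\delta\hat J_{h_1}-\gamma\|\le5\delta B/4\le\epsilon$, and $1/h_1=O(B/\epsilon)$.

The two problems of Lemma 7.1 do not depend on $\alpha$, and both satisfy Eq. (9.1). Multiply part (c) by $\delta$ and let $\delta\downarrow0$. By Eq. (9.2), their average costs differ by at least $c_1B/\kappa$. The proof of Theorem 7.2 now applies with $N=B/\epsilon$. **Q.E.D.**

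### 9.2. Some Practical Issues

As in [8], the parameters $K$, $n$ and $m$ are held fixed. Our constants are very large: the nested search alone contributes a factor $(r+1)^d$, where $d=2^{bn}$. The model also charges nothing for the distance between processors. The algorithm therefore establishes the order of the complexity, but we do not propose it for implementation in this form.

### 9.3. Conclusions

Under A.1–A.4, the deterministic complexity of discounted stochastic control is now known within constant factors, jointly in the accuracy, the discount factor, the span of the optimal cost, and the number of processors. The best dependence on $K$, $n$ and $m$ remains open. So does the parallel complexity of problems without a transition density, for which the splitting of Section 4 is unavailable.

## REFERENCES

[1] K. B. Athreya and P. Ney, "A new approach to the limit theory of recurrent Markov chains," *Trans. Amer. Math. Soc.* 245, 1978.

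[2] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," *Appl. Math. Optim.* 91, 2025.

[3] D. Belomestny, "The cost of solving a discounted Bellman equation at one state," arXiv:2612.24076, 2026.

[4] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," *Proc. STOC*, 2021.

[5] K. Chatterjee, M. JafariRaviz, R. Saona, and J. Svoboda, "Value iteration with guessing for Markov chains and Markov decision processes," arXiv:2505.06769, 2025.

[6] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," arXiv:2403.19911, 2024.

[7] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity* 5, 1989.

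[8] C.-S. Chow and J. N. Tsitsiklis, "An optimal multigrid algorithm for discrete-time stochastic control," report, Laboratory for Information and Decision Systems, MIT. Journal version: *IEEE Trans. Automat. Control* 36, 1991. Our citations follow the numbering of the report.

[9] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.* 43, 2006.

[10] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[11] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.* 12, 1987.

[12] S. M. Ross, "Arbitrary state Markovian decision processes," *Ann. Math. Statist.* 39, 1968.

[13] J. Rust, "Using randomization to break the curse of dimensionality," *Econometrica* 65, 1997.

[14] S. Shellman and K. Sikorski, "A recursive algorithm for the infinity-norm fixed point problem," *J. Complexity* 19, 2003.

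[15] A. Sidford, M. Wang, X. Wu, and Y. Ye, "Variance reduced value iteration and faster algorithms for solving Markov decision processes," *Proc. SODA*, 2018.

[16] I. H. Sloan, "Improvement by iteration for compact operator equations," *Math. Comp.* 30, 1976.

[17] M. Zurek and Y. Chen, "Span-based optimal sample complexity for weakly communicating and general average reward MDPs," arXiv:2403.11477, 2024.
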